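# Trading Membership Queries for Smallest Counterexamples over Large Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how membership and equivalence queries can be traded for each other when a regular language over a large ordered alphabet is learned from a teacher who returns smallest counterexamples. For targets with $n$ states and $k$ transition boundaries, $T$ queries, at most $E$ of which are equivalence queries, suffice essentially if and only if $\binom{T}{E}\ge n^k$, whatever the alphabet size. This holds, up to an arbitrarily small relative error in the exponent, for all $E$ between a constant multiple of $n+k$ and $T/2$. Our learner runs in polynomial time.**

## 1. Introduction

In Angluin's model of a *minimally adequate teacher (MAT)* [1], a learner identifies a regular language by two kinds of questions. A *membership query (MQ)* asks for the classification of one string. An *equivalence query (EQ)* submits an automaton, and is answered by *yes* or by a string that the automaton misclassifies. The two kinds rarely cost the same, and Balcázar et al. [2] have shown that a learner of deterministic finite automata (DFAs) can save some EQs by spending more MQs.

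Mens and Maler [3] have studied DFAs over a large ordered alphabet, say $[1,\sigma]$, whose edges are labeled by intervals. A DFA with $n$ states and $k$ transition boundaries has $K=n+k$ such edges. Their teacher always returns the smallest counterexample in the length-lexicographic order. Chubachi et al. [4] have removed this assumption. They use $K$ EQs and $\mathrm{O}(K(n+\log m+\log\sigma))$ MQs for counterexamples of length at most $m$, against the $K$ EQs and $\mathrm{O}(Kn)$ MQs that they report for [3]. Later work has treated richer alphabets under the standard teacher [5], [6].

This comparison suggests that smallest counterexamples save nothing but two binary searches. We ask what they are really worth: *which combinations of MQs and EQs suffice with Mens and Maler's teacher?* The only other results that we know concern ordinary DFAs and learners that ask no MQs. Ibarra and Jiang [7] have given an efficient learner with $\mathrm{O}(\sigma n^3)$ EQs, and Birkendorf et al. [8] have reduced this to $\sigma n^2$. The latter have also shown that $(1+o(1))\sigma n\log n$ EQs suffice if running time is ignored, and that $(1/4+o(1))\sigma n\log n$ are necessary.

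This paper determines the trade-off. Suppose that the learner may ask $T$ queries, at most $E\le T/2$ of which are EQs. For every $\xi>0$, once $E/K$ exceeds a constant depending only on $\xi$, we show that

- a polynomial-time learner exists if $\binom TE\ge n^{(1+\xi)k}$, and
- no deterministic learner exists if $\binom TE\le n^{(1-\xi)k}$.

At one end of this curve, $\mathrm{O}(K)$ EQs and $\mathrm{O}(Kn^{\xi})$ MQs suffice, so a constant factor more EQs removes almost all of the factor $n$ from Mens and Maler's MQs. At the other end, the optimal number of smallest counterexamples for ordinary DFAs is $(1+o(1))(\sigma-1)n\log n$, which improves all three bounds of [8].

Like earlier learners [7], [8], [9], ours builds its hypotheses from an initial segment of the target. It predicts the continuation of the segment by Laplace's rule of succession (see [10]), and we prove that this describes the target in about $k\log n$ bits, although the states are not known in advance. It then chooses between an MQ and an EQ by a threshold rule of the kind that Sayedi et al. [11] have used to trade mistakes against don't-know answers on finite classes. Applied directly to our class, that rule would take exponential time and give a bound growing with $\sigma$. We apply it to an implicit tree of continuations instead.

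## 2. Preliminaries

Logarithms are to base 2, and $[a,b]$ is the set of integers from $a$ to $b$. The alphabet is $\Sigma=[1,\sigma]$ with $\sigma\ge2$, and $\varepsilon$ is the empty string. Strings are compared in the length-lexicographic order, so $u<v$ if and only if $xuy<xvy$. The symbol $\infty$ is larger than every string.

We fix a regular target $L_*\subseteq\Sigma^*$, and write $\mathrm{MEM}(w)\in\{+,-\}$ for the membership of $w$ in $L_*$. A string $y$ *separates* $u$ and $v$ if $\mathrm{MEM}(uy)\ne\mathrm{MEM}(vy)$.

### 2.1. Boundaries and the Splitting Tree

**Definition 1** ([4])**.** In a DFA with transition function $\delta$, a letter $a>1$ is a *boundary* of a state $s$ if $\delta(s,a-1)\neq\delta(s,a)$.

Let the minimum DFA of $L_*$ have $n$ states and $k$ boundaries in total, and let $K=n+k$. We identify each state with the least string that reaches it. The set $S_*$ of these strings is prefix-closed, and $[u]\in S_*$ denotes the state reached by $u$. The set of *edges* is
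$$U_*=\{\,sa\mid s\in S_*,\text{ and } a=1\text{ or } a\text{ is a boundary of } s\,\}.$$
We have $|U_*|=K$ and $S_*-\{\varepsilon\}\subseteq U_*$, so exactly $k+1$ edges lie outside $S_*$.

Our analysis uses a canonical version of the classification tree of [12].

**Definition 2.** The *splitting tree* is the following binary tree of subsets of $S_*$. Its root is $S_*$ and its leaves are the singletons. An inner node $N$ is labeled by the least string $y_N$ that separates two of its members, and its children are $N^b=\{\,s\in N\mid \mathrm{MEM}(sy_N)=b\,\}$ for $b\in\{+,-\}$.

Labels increase strictly along each branch. The least string separating two states is the label of their lowest common ancestor.

**Lemma 1.** Let $N$ be an inner node.

(a) For any $s\in N$, the node $N$ consists of the states that no string below $y_N$ separates from $s$. Hence $s$ and $y_N$ determine $N$.

(b) If $y_N=ay$ with $a\in\Sigma$, then there is an inner node $\hat N$ with label $y$ such that $[sa]\in\hat N^b$ whenever $s\in N^b$.

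*Proof.* (a) Members of $N$ are not separated below $y_N$. Any other state is separated from $s$ by the label of a proper ancestor of $N$.

(b) No $y'<y$ separates two of the states $[sa]$ with $s\in N$, since $ay'<y_N$. The string $y$ splits them according to the child containing $s$. Take their lowest common ancestor. □

### 2.2. Learning from Smallest Counterexamples

The teacher answers an MQ on $w$ by $\mathrm{MEM}(w)$. It answers an EQ on a DFA $H$ by *yes* if $H$ accepts $L_*$, and otherwise by the least string that $H$ misclassifies. Learners are deterministic, and DFAs are written with interval labels. We measure both kinds of queries on a common scale.

**Definition 3.** A *threshold* is a number $\alpha\in(0,1/2]$. At threshold $\alpha$, the *cost* of an EQ is $\log\frac1\alpha$ and the cost of an MQ is $\log\frac1{1-\alpha}$.

## 3. Learning with Both Kinds of Queries

Our learner may change its threshold from query to query within a range $[2^{-\beta},1/2]$. In this section we fix $\beta\ge1$ and a rational $\eta\in(0,1/2]$, and put
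$$h=\left\lceil\frac{\beta+\log(1/\eta)}{\eta}\right\rceil,\qquad q=2^h .$$
Note that $h\ge2/\eta\ge4$.

### 3.1. Hypotheses from an Initial Segment

Suppose that the memberships of all strings up to and including a *bound* $c\in\Sigma^*$ are known. For $u\le v$, we write $u\preceq_c v$ if no $y$ with $vy\le c$ separates $u$ and $v$. This is an ordered analogue of the similarity relation of cover automata [13]. It depends only on the known memberships, it is transitive, and $u\preceq_c v$ implies $ux\preceq_c vx$. Let
$$\begin{aligned}
S_c&=\{\,v\mid u\preceq_c v\text{ holds for no }u<v\,\},\\
U_c&=\{\,sa\mid s\in S_c,\text{ and } a=1\text{ or } s\cdot(a-1)\not\preceq_c sa\,\}.
\end{aligned}$$

Both sets grow with $c$, and we have $S_c\subseteq S_*$ and $S_c-\{\varepsilon\}\subseteq U_c\subseteq U_*$. The set $S_c$ is prefix-closed and contains $\varepsilon$. Its members are at most $c$, since $\varepsilon\preceq_c v$ holds vacuously for $v>c$.

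We call $s\in S_c$ a *candidate* of $v$ if $s\preceq_c v$. By transitivity every string has a candidate. A member of $S_c$ is its own only candidate.

**Definition 4.** A *$c$-hypothesis* is a DFA with state set $S_c$, initial state $\varepsilon$ and accepting states $S_c\cap L_*$, whose transitions are obtained by choosing a candidate $\tau(t)$ of each $t\in U_c$ and putting
$$\delta(s,a)=\tau(s\cdot\mu(s,a)),\qquad \mu(s,a)=\max\{\,a'\le a\mid sa'\in U_c\,\}.$$

**Lemma 2.** Every $c$-hypothesis is correct on all strings up to $c$. For $d\ge c$, we have $U_d=U_c$ if and only if some $c$-hypothesis is correct on all strings up to $d$. In this case $S_d=S_c$.

*Proof.* If $s\in S_c$ and $s\preceq_c v$, then $\delta(s,a)\preceq_c s\cdot\mu(s,a)\preceq_c sa\preceq_c va$. By induction, $\delta(\varepsilon,v)\preceq_c v$ for all $v$. This proves the first claim, and also shows that $\delta(\varepsilon,s)=s$ for $s\in S_c$.

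Suppose that a $c$-hypothesis is correct up to $d$. Then $u\preceq_d v$ whenever $u\le v$ reach the same state in it. Applying this to $\delta(\varepsilon,v)$ and $v\notin S_c$ gives $S_d=S_c$. Applying it to $s\cdot(a-1)$ and $sa\notin U_c$ gives $U_d=U_c$.

Conversely, $U_d=U_c$ implies $S_d=S_c$, because $s\in S_d$ if and only if $s\cdot1\in U_d$. Every $d$-hypothesis is then a $c$-hypothesis, and it is correct up to $d$. □

We next locate the first string on which the choice of candidates matters.

**Definition 5.** If $t\in U_c$ has at least two candidates and $N$ is the lowest common ancestor of all of them, then $(t,N)$ is a *fork* at $c$, with *test string* $ty_N$. The *next fork* is the one with the least test string.

The next fork is unique, since $t$ is the shortest prefix of $ty_N$ outside $S_c$.

**Lemma 3.** Let $z$ be the least test string at $c$, with $z=\infty$ if there is no fork.

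(a) For every fork $(t,N)$ and every candidate $p$ of $t$, we have $py_N\le c<ty_N$. The least candidate of $t$ is $\min N$.

(b) All $c$-hypotheses agree on the strings below $z$.

(c) If $(t,N)$ is the next fork, then some $c$-hypothesis accepts $z$ and another rejects it. If they are correct below $z$, then $[t]\in N^{\mathrm{MEM}(z)}$.

*Proof.* (a) Let $p_0$ be the least candidate. Any other candidate $p$ belongs to $S_c$, so it is separated from $p_0$ by some $y$ with $py\le c$. As $y_N\le y$, we get $p_0y_N<py_N\le c$. If $ty_N\le c$, all candidates would agree with $t$ on the suffix $y_N$, contrary to the choice of $N$.

Thus $ty\le c$ implies $y<y_N$, and such a $y$ does not separate $\min N$ from $p_0$. Hence $\min N\preceq_c t$. Any candidate $s$ of $\min N$ is then a candidate of $t$, so $p_0\le s\le\min N\le p_0$.

(b) Take two hypotheses with choices $\tau$ and $\tau'$, and use induction on $w<z$. The case $w\in S_c$ is clear. Otherwise write $w=say$ with $s\in S_c$ and $sa\notin S_c$, and let $t=s\cdot\mu(s,a)$. The hypotheses classify $w$ as they classify the smaller strings $\tau(t)y$ and $\tau'(t)y$, respectively. If $\tau(t)=\tau'(t)$, the induction hypothesis applies.

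If not, there is a fork $(t,N)$, and $ty\le w<ty_N$ gives $y<y_N$. The two smaller strings therefore have the same membership. They are below $c$ by (a), so both are classified correctly.

(c) By (a), for $y\le y_N$ a hypothesis gives $ty$ the sign $\mathrm{MEM}(\tau(t)y)$. Both children of $N$ contain a candidate, so both signs occur for $y=y_N$. If the hypothesis is correct below $z$, no $y<y_N$ separates $t$ from $\tau(t)$, and Lemma 1(a) applies. □

By (a), the pair $(\min N,y_N)$ can be computed from the known memberships. The learner uses it as the name of $N$, and so never needs the splitting tree itself.

**Definition 6.** The *scan* of $L_*$ starts from $c=\varepsilon$ and repeats the following step, with $z$ as in Lemma 3.

- If the $c$-hypotheses misclassify a string below $z$, then $c$ moves to the least such string. This is a *discovery*.
- Otherwise, if $z\ne\infty$, then $c$ moves to $z$. This is a *crossing* of the next fork, with *sign* $\mathrm{MEM}(z)$.
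- Otherwise the unique $c$-hypothesis accepts $L_*$, and the scan ends.

By Lemma 2 each discovery enlarges $U_c$, so there are at most $K-1$ discoveries. No pair $(t,N)$ is crossed twice, since $c$ increases. Hence the scan is finite.

**Example 1.** Let $\Sigma=[1,100]$, and let $L_*$ consist of the strings whose last letter is at least 40. The first discovery gives $c=40$, $S_c=\{\varepsilon,40\}$ and $U_c=\{1,\,40,\,40\cdot1\}$. Both states are candidates of $40\cdot1$, and this fork is crossed with sign $-$. A second discovery adds the edge $40\cdot40$, and the scan ends.

### 3.2. Predicting the Crossings

An edge may take part in up to $n-1$ crossings. Nevertheless, the signs of all crossings together carry only about $k\log n$ bits. We first show this for a code that depends on the target.

Let $C=h+3$. A pair $(\pi^+,\pi^-)$ is *admissible* if it is $(C,0)$, or $(0,C)$, or $(\log\frac1p,\log\frac1{1-p})$ for some $0<p<1$.

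**Lemma 4.** One can assign an admissible pair $\pi_N$ to each inner node $N$ so that, if a crossing of $(t,N)$ with sign $b$ has price $\pi_N^b$, then the total price of the crossings of the scan is at most
$$(1+\eta)(k+1)\log n+(C+1)K.$$

*Proof.* Choose $\pi_N$ to minimize $|N^+|\pi_N^++|N^-|\pi_N^-$, and let $\chi(N)$ be the minimum. Among the logarithmic pairs, the minimum is attained at $p=|N^+|/|N|$. We have $\chi(N)\le|N|$ and $\chi(N)\le C|N^b|$ for both $b$, and the latter implies $\pi^b_N\le C$. We claim that
$$\pi_N^b\le(1+\eta)\log(|N|/|N^b|).\tag{1}$$
This is clear for the logarithmic pair and for a zero entry. If $\pi_N=(C,0)$, comparison with the logarithmic pair gives
$$C|N^+|\le|N^+|\log\frac{|N|}{|N^+|}+|N^-|\log\frac{|N|}{|N^-|}\le|N^+|\Big(\log\frac{|N|}{|N^+|}+\log\mathrm e\Big).$$
Then (1) follows from $C/(C-\log\mathrm e)\le1+2/h\le1+\eta$. The case $(0,C)$ is symmetric.

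Call $(t,N)$ a *passage* if $t\in U_*$ and $[t]$ lies in the inner node $N$. Its price is $\pi_N^b$, where $[t]\in N^b$. By Lemma 3(c), every crossing is a passage of the same price. The passages of the edges in $S_*$ have total price at most $\sum_N\chi(N)$. For each of the other $k+1$ edges, (1) telescopes along a branch. So the total price of all passages is at most
$$\sum_N\chi(N)+(1+\eta)(k+1)\log n.\tag{2}$$
We will cancel most of the first sum against passages that are never crossed.

Call $N$ *regular* if $y_N=ay$ for a letter $a$ such that $sa\in U_*$ for all $s\in N$. For such a node, Lemma 1(b) shows that $I(N)=\{\,(sa,\hat N)\mid s\in N\,\}$ is a set of passages, whose total price is
$$|N^+|\pi^+_{\hat N}+|N^-|\pi^-_{\hat N}\ge\chi(N).$$
These sets are pairwise disjoint, since $(sa,\hat N)$ determines $s$ and $y_N$, and hence $N$.

Suppose that $(sa,\hat N)\in I(N)$ is crossed from the bound $c$. Then $s\in S_c$ and $c<sy_N$. Every smaller state is therefore separated from $s$ by a string below $y_N$, which means that $s=\min N$. Thus at most one passage of $I(N)$ is crossed, and the others have total price at least $\chi(N)-C$.

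It remains to bound $\chi(N)$ for the nodes that are not regular. Only the root can have the label $\varepsilon$, and it contributes at most $n$. For any other such node, $y_N=ay$ and $s_0a\notin U_*$ for some $s_0\in N$. So $a>1$, and nothing separates $s_0\cdot(a-1)$ from $s_0a$.

Let $N^b$ be the child not containing $s_0$, and let $s\in N^b$. The states $s$ and $s_0$ agree on all suffixes below $ay$ and differ on $ay$. It follows that $y$ is the least string separating $s\cdot(a-1)$ from $sa$. Hence $a$ is a boundary of $s$, and $(s,a)$ determines $y$ and therefore $N$. The sizes of these children $N^b$ thus sum to at most $k$, and their parents contribute at most $Ck$.

Subtracting the uncrossed passages from (2) leaves at most $(1+\eta)(k+1)\log n+Cn+n+Ck$. □

The learner does not know the pairs $\pi_N$, so it estimates them. Each node $N$ has two counters $x_N^+$ and $x_N^-$, initially zero, and gives the sign $b$ the probability
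$$\theta_N^b=\frac{x_N^b+1}{x_N^++x_N^-+2}.$$

**Definition 7.** A node $N$ is *asleep* if $\theta_N^b\le1/q$ for some $b$, which is then called its *unlikely* sign. Otherwise it is *awake*. A crossing at $N$ is *silent* if $N$ is asleep and the sign is not the unlikely one. A silent crossing changes no counter and has no loss. Any other crossing at $N$ with sign $b$ has *loss* $\log(1/\theta_N^b)$, and then increases $x_N^b$ by one.

**Lemma 5.** The total loss $\Lambda$ of the scan is at most $(1+\eta)^2(k+1)\log n+5hK$.

*Proof.* Fix a node $N$, and write $x=x_N^++x_N^-$ and $r=\min\{x_N^+,x_N^-\}$. We always have
$$x+2\le q(r+1).$$
Indeed, this inequality between integers is strict while $N$ is awake, and only the smaller counter can grow while $N$ is asleep.

Now consider the final values of the counters. The probabilities used at $N$ have the product $x_N^+!\,x_N^-!/(x+1)!$, so the loss at $N$ is $\log\binom xr+\log(x+1)$. Let $P_N=x_N^+\pi_N^++x_N^-\pi_N^-$, and note that $P_N\ge r$.

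If $\pi_N$ is logarithmic, then $\binom xr p^{x_N^+}(1-p)^{x_N^-}\le1$ gives $\log\binom xr\le P_N$. The same bound holds for the other two pairs, since $\binom xr\le(\mathrm ex/r)^r\le(2\mathrm eq)^r\le2^{Cr}$ for $r\ge1$. Moreover, since $\log u\le u$ for all $u>0$,
$$\log(x+1)\le h+\log(r+1)\le h+\log\tfrac1\eta+\eta(r+1)\le2h+\eta P_N .$$
Hence $\Lambda\le(1+\eta)\sum_NP_N+2hn$. Lemma 4 bounds $\sum_NP_N$, and $(1+\eta)(C+1)\le3h$. □

### 3.3. Proposed Algorithm

The learner has to follow the scan without paying a query for each step. We call a step a *surprise* if it is a discovery or a crossing with an unlikely sign. Cutting the scan after each surprise divides it into *epochs*. The learner treats each epoch as one search problem.

A *configuration* consists of a bound $c$, a classification of the strings up to $c$ by some regular language, and the counters. The classification may be a guess, in which case Section 3.1 applies with that language in place of $L_*$.

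If a configuration has a next fork, we can cross it with either sign $b$ without asking a query. We move the bound to the test string $z$, take the classification from a hypothesis that gives $z$ the sign $b$, and update the counters. This is well defined by Lemma 3, and it preserves $S_c$ and $U_c$ by Lemma 2. Each such crossing removes a candidate of some edge and adds none, so at most $Kn$ of them can follow one another. To *advance* a configuration is to make silent crossings until there is no fork or the node of the next fork is awake.

**Definition 8.** The *search tree* of a configuration $\Gamma$ has configurations as its vertices. Its root is obtained by advancing $\Gamma$. A vertex without a fork is a leaf. Any other vertex $v$ has two children, where $v^b$ is obtained by crossing the next fork $(t,N)$ with sign $b$ and then advancing. The *weight* of the root is 1, and
$$\omega(v^b)=\omega(v)\,(1-\eta/q)\,\theta_N^b,$$
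with the counters of $v$. The *mass* of $v$ is $\omega(v)$ minus the weights of its children.

The mass of $v$ is at least $\omega(v)\eta/q$, and its subtree has total mass $\omega(v)$. Let $z_v$ be the least test string of $v$, so that $z_v=\infty$ at a leaf, and fix a hypothesis $H_v$ of $v$. By Lemmas 2 and 3, if $v$ lies in the subtree of $u^b$, then
$$z_u<z_v,\quad H_v\text{ agrees with }H_u\text{ below }z_u,\quad H_v\text{ gives }z_u\text{ the sign }b.\tag{3}$$

The learner, given as Algorithm 1, keeps a set of *live* vertices, whose total mass is denoted by $W$. At threshold $\alpha$, a vertex is *heavy* if the live vertices of its subtree have mass greater than $\alpha W$.

**Algorithm 1** Proposed Algorithm

```
Input: η, β, and a rule for choosing thresholds in [2^(-β), 1/2]
Output: minimum DFA of the target

 1  ask an EQ on the one-state DFA of the empty language;
 2  if the answer is yes then return this DFA;
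 3  let Γ have bound ε, the value MEM(ε) just learned, and zero counters;
 4  loop
 5    make every vertex of the search tree of Γ live;
 6    loop
 7      choose a threshold, and let v be the root;
 8      while v has exactly one heavy child do move v to that child;
 9      if v has two heavy children then
10        ask an MQ on z_v;
11        discard the subtree of the child v^b with b ≠ MEM(z_v);
12      else
13        ask an EQ on H_v;
14        if the answer is yes then return H_v;
15        let w be the counterexample;
16        let u be the first vertex on the path from the root to v
            with w ≤ z_u, or u = v if there is none;
17        if w < z_u then
18          let Γ be the configuration of the scan at bound w;
19          leave the inner loop;
20        else
21          discard all vertices outside the subtree of u^MEM(z_u);
22        end if
23      end if
24    end loop
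25  end loop
```

The counterexample reveals all memberships up to $w$, because $H_v$ is correct below $w$ and wrong on $w$. So Lines 18 and 21 need no further queries.

**Lemma 6.** Suppose that $\Gamma$ is the configuration of the scan at the start of an epoch, and let $\Lambda'$ be the loss of the crossings at awake nodes in this epoch. Then the inner loop returns a correct DFA or finds the configuration at the start of the next epoch. Its queries cost at most $(1+\eta)(\Lambda'+h)$.

*Proof.* Walk down from the root, moving from $v$ to $v^{\mathrm{MEM}(z_v)}$ as long as $v$ is not a leaf and $H_v$ is correct below $z_v$. Let $v_*$ be the vertex where the walk stops.

The crossings made along this walk, including the silent ones, are those of the scan up to the least string that $H_{v_*}$ misclassifies. If there is no such string, then $v_*$ is a leaf and the scan ends there. Otherwise the string lies below $z_{v_*}$, and the scan makes an unlikely crossing or a discovery on it. In both cases the moves of the walk are exactly the crossings at awake nodes in the epoch.

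We show that $v_*$ stays live. This is clear for Line 11. After an EQ, every proper ancestor $u'$ of $u$ satisfies $z_{u'}<w$, so the walk reaches $u$ by (3).

- If $w<z_u$, then $w$ is also the least counterexample to $H_u$. Hence $u=v_*$, the surprise occurs at $w$, and Line 18 is correct.
- If $w\ge z_u$, then $H_u$ is correct below $z_u$. Hence the walk enters the subtree kept in Line 21.

Line 11 discards a heavy subtree, so it multiplies $W$ by less than $1-\alpha$. In Line 21, either $u=v$, or $w=z_u$ and the kept child lies off the path to $v$. In both cases the kept child is not heavy, so $W$ is multiplied by at most $\alpha$.

Thus every query that does not end the inner loop lowers $\log W$ by at least its cost. Since $W$ starts at 1 and stays at least $\omega(v_*)\eta/q$, the loop ends. Including the last query, its cost is at most
$$\log\frac1{\omega(v_*)}+\log\frac q\eta+\beta\le\log\frac1{\omega(v_*)}+(1+\eta)h.$$
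A probability $\theta$ of an awake node satisfies $\theta^\eta\le(1-1/q)^\eta\le1-\eta/q$. Therefore $\log(1/\omega(v_*))\le(1+\eta)\Lambda'$. □

### 3.4. Query Complexity

We sum Lemma 6 over the epochs. If an epoch ends with an unlikely crossing, that crossing has loss at least $h$, which pays for the term $h$. At most $K$ epochs end in another way, and Line 1 costs at most $\beta\le h$. By Lemma 5, the total cost is at most
$$(1+\eta)\big(\Lambda+(K+1)h\big)\le(1+\eta)^3k\log n+12hK,$$
where we used $\eta\le1/2$, $h\ge4$ and $\log n\le K$.

All vertices of a search tree have the same sets $S_c$ and $U_c$ as the true configuration $\Gamma$. So every hypothesis has at most $n$ states and $k$ boundaries, and the output is minimum.

We turn to the running time. All bounds have length at most $2n$, since each is $\varepsilon$, a least counterexample between DFAs with at most $n$ states, or an edge followed by a least separating string of two hypothesis states. The classification in a configuration is stored as a DFA $G$ of polynomial size, namely a hypothesis with the sign of at most one string reversed.

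The least string $y$ separating $u\le v$ in $G$ is found by breadth-first search on pairs of states, using only the letter 1 and the boundaries of $G$. We have $u\preceq_c v$ if and only if $y$ does not exist or $vy>c$. We generate $S_c$ and $U_c$ in increasing order from $\varepsilon$. For a state $s$, only 1 and the boundaries of $G$ can give edges $sa$, and an edge becomes a state when no earlier state is a candidate of it. Candidates, forks and steps of the scan are then computable in polynomial time.

The search tree is never built in full. Its depth is at most $Kn$, and the live set is one subtree minus at most one subtree for each MQ. The live mass of a subtree is therefore obtained by adding and subtracting a few rational weights.

This proves the following theorem.

**Theorem 1.** For any adaptive choice of thresholds in $[2^{-\beta},1/2]$, Algorithm 1 outputs the minimum DFA of $L_*$, and its queries have total cost at most
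$$(1+\eta)^3k\log n+12hK .$$
For rational thresholds, its running time is polynomial in $K$, $\log\sigma$, $h$, the number of queries, and the bit lengths of $\eta$ and the thresholds.

## 4. The Optimal Trade-off

From now on $n$ and $k$ are upper bounds. Let $\mathcal L(n,k)$ be the class of languages whose minimum DFA has at most $n$ states and at most $k$ boundaries, and let $K=n+k$. We assume $1\le k\le(\sigma-1)n$, since no DFA with $n$ states has more boundaries.

### 4.1. Lower Bound

Fix a threshold $\alpha$ and $0<\eta<1$, and suppose that $\rho=1/(\alpha\eta n)<1$. Our targets consist of a tree whose leaves lead into a small set of shared states, a shape familiar from lower bounds on the VC dimension of DFAs [14]. We adapt the shared states to $\alpha$ by means of a Tunstall code [15].

Give a word over $\{+,-\}$ with $i$ plus signs and $j$ minus signs the probability $\alpha^i(1-\alpha)^j$. Let $V$ be the finite set of words of probability greater than $\rho$. Let $X$ consist of the infinite sequence of minus signs and, for each $v\in V$, the sequence formed by $v$, one plus sign, and minus signs forever.

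**Lemma 7.** The set $X$ is closed under deleting the first sign, and $|X|\le\eta n$.

*Proof.* The set $V$ is closed under taking suffixes, which gives the first claim. It is also closed under taking prefixes, so it is the set of inner vertices of a full binary tree with $|V|+1=|X|$ leaves. The probabilities of these leaves sum to 1, and each exceeds $\alpha\rho=1/(\eta n)$. □

Let $n'=n-\lfloor\eta n\rfloor$ and $k'=\min\{k,(\sigma-1)n'\}$, so that $k'\ge(1-\eta)k$. Take an ordered tree with $k'+1$ leaves and at most $n'$ inner vertices, each having between 2 and $\sigma$ children. At a vertex with $d$ children, the letter $a$ leads to child number $\min\{a,d\}$. For a leaf $u$, let $A_u$ be the set of strings leading from the root to $u$. We call $A_u\Sigma^0,A_u\Sigma^1,\dots$ the *cells* of $u$. All cells are pairwise disjoint.

Assign a sequence of $X$ to each leaf, give its cells the signs of this sequence in order, and take the union of the positive cells. This language is accepted by a DFA whose states are the inner vertices and the members of $X$. A member of $X$ is accepting if its first sign is $+$, and every letter deletes that sign. This DFA has at most $n$ states and $k'$ boundaries. Minimization increases neither number, so the language belongs to $\mathcal L(n,k)$.

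The teacher fixes the signs of the cells gradually and keeps an account for each leaf. A leaf is *open* while its account is less than $\log(1/\rho)$. When it closes, all its remaining cells become negative. While some leaf is open, the teacher answers as follows.

- An MQ in an unfixed cell makes that cell negative, and its cost is added to the account of the leaf. The answer to any other MQ is already determined.
- For an EQ on $H$, let $w$ be the least string in an unfixed cell. All memberships below $w$ are determined. If $H$ errs below $w$, its least error is returned. Otherwise the cell of $w$ gets the sign opposite to the one $H$ gives $w$, the string $w$ is returned, and the cost is added to the account of the leaf.

A plus sign is only ever placed in the first unfixed cell of an open leaf. Each earlier plus sign of this leaf has been charged $\log\frac1\alpha$, and each earlier minus sign at least $\log\frac1{1-\alpha}$. Since the leaf is open, the earlier signs form a word of $V$.

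Consequently, making all unfixed cells negative always gives a target in $\mathcal L(n,k)$ that is consistent with the answers. While a leaf is open, making its first unfixed cell positive instead gives a second such target. A correct learner therefore cannot stop before all $k'+1$ accounts reach $\log(1/\rho)$. We obtain the following theorem, which is trivial when $\alpha\eta n\le1$.

**Theorem 2.** For every threshold $\alpha$ and every $0<\eta<1$, any learner of $\mathcal L(n,k)$ has cost at least
$$(1-\eta)\,k\log(\alpha\eta n)$$
at threshold $\alpha$ on some target. This holds even if the learner knows $n$ and $k$, has unlimited time, and uses arbitrary hypotheses.

### 4.2. Sufficient and Insufficient Budgets

A *$(T,E)$-learner* asks at most $T$ queries on every target, at most $E$ of which are EQs. To respect both limits, we let the threshold depend on the remaining budget.

**Theorem 3.** For every $0<\xi<1$ there is a constant $D$ such that the following holds whenever $DK\le E\le T/2$.

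(a) If $\binom TE\ge n^{(1+\xi)k}$, then $\mathcal L(n,k)$ has a $(T,E)$-learner that runs in time polynomial in $T$ and $\log\sigma$.

(b) If $\binom TE\le n^{(1-\xi)k}$, then $\mathcal L(n,k)$ has no $(T,E)$-learner.

*Proof.* Let $B=\log\binom TE$ and $\ell=\log(T/E)\ge1$. Then $E\ell\le B$, and hence $K\ell\le B/D$.

(a) Let $f(i,j)$ be the number of subsets of $[1,i]$ with at most $j$ elements, so that $f(i,j)=f(i-1,j)+f(i-1,j-1)$ for $i,j\ge1$. When $i$ queries and $j$ EQs are left, we run Algorithm 1 with the threshold
$$\alpha=\frac{f(i-1,j-1)}{f(i,j)}\le\frac12 .$$
The costs telescope, so the cost spent on reaching $(i,j)$ is exactly $\log\big(f(T,E)/f(i,j)\big)$.

The number $\alpha i$ is the average size of the subsets counted by $f(i,j)$. With $j'=\min\{i,j\}$, this average is at least $j'/2$, because $\binom ir\le\binom i{j'-r}$ for $r\le j'/2$. So $\alpha\ge\eta E/(2T)$ as long as $i\ge1$ and $j\ge\eta E$. We accordingly take $\beta=\ell+\log(2/\eta)$, which gives
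$$h\le g\ell,\qquad g=\frac{3+2\log(1/\eta)}{\eta}.$$

Suppose that $i=0$ or $j<\eta E$ ever occurs, and consider the first such moment. Then $f(i,j)\le(\mathrm eT/(\eta E))^{\eta E}$, so the cost spent is at least
$$B-\eta E\big(\ell+\log(\mathrm e/\eta)\big)\ge\big(1-\eta\log(2\mathrm e/\eta)\big)B .$$
All thresholds used so far lie in the permitted range. By Theorem 1, the same cost is at most
$$\left(\frac{(1+\eta)^3}{1+\xi}+\frac{12g}{D}\right)B .$$
This is a contradiction if we choose first $\eta$ small and then $D$ large, depending only on $\xi$. So the algorithm stops within its budget. The time bound follows from Theorem 1, since $K\le T$.

(b) At threshold $\alpha=E/T$, an EQ costs at least as much as an MQ. A $(T,E)$-learner therefore has cost at most
$$E\log\frac TE+(T-E)\log\frac T{T-E}\le B+\log(T+1),$$
by the standard entropy estimate for binomial coefficients. Theorem 2 with $\eta=\xi/2$ gives
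$$(1-\eta)k\log n\le B+\log(T+1)+k\big(\ell+\log(1/\eta)\big).$$
The last term is at most $B\log(2/\eta)/D$. Also
$$\log(T+1)\le\ell+\log(E+1)\le\frac{1+\log(E+1)}{E}\,B,$$
and $E\ge D$. For large $D$ we conclude that $(1-\eta)k\log n\le(1+\eta)B$, and hence $B>(1-\xi)k\log n$. □

We finally spell out the two ends of the trade-off.

**Corollary 1.** For every fixed $0<\xi<1$, the class $\mathcal L(n,k)$ is learnable in polynomial time with $\mathrm{O}(K)$ EQs and $\mathrm{O}(Kn^\xi)$ MQs. Conversely, for every fixed $r\ge1$ and large $n$, a learner that asks at most $rk$ EQs needs $\Omega(kn^{1/(4r)})$ MQs.

*Proof.* Apply Theorem 1 with $\eta=1/2$ and the constant threshold $\alpha=2^{-\beta}=1/\lceil2n^{\xi/2}\rceil$. The total cost is $\mathrm{O}(\beta K)$, while an EQ costs $\beta$ and an MQ costs at least $\alpha$.

For the converse, apply Theorem 2 with $\eta=1/2$ and $\alpha=n^{-1/(4r)}$. The cost is at least $\frac38k\log n-\frac k2$. The EQs account for at most $\frac14k\log n$ of it, and an MQ costs at most $2\alpha$. □

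**Corollary 2.** For $k\ge n$ and $n\to\infty$, the optimal number of queries for learning $\mathcal L(n,k)$ is $(1+o(1))k\log n$. It is attained in polynomial time by EQs alone. For ordinary DFAs with $n$ states, it is $(1+o(1))(\sigma-1)n\log n$.

*Proof.* At threshold $1/2$ every query costs 1. No vertex has two heavy children, so Algorithm 1 asks no MQ. Apply Theorems 1 and 2 with $\beta=1$ and $\eta=1/\lceil\sqrt{\log n}\,\rceil$. Ordinary DFAs are the case $k=(\sigma-1)n$. □

## 5. Discussion

We have shown that the equation $\binom TE=n^k$ describes the budgets with which DFAs over ordered alphabets can be learned from smallest counterexamples, and that a polynomial-time learner attains this border. With fixed parameters and a constant threshold, Algorithm 1 needs no knowledge of $n$ or $k$. Its bound is independent of $\sigma$. This is impossible under the standard MAT model, where locating even a single boundary takes $\Omega(\log\sigma)$ queries.

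Theorem 3 leaves open the range where $E$ is only a small multiple of $K$. There the EQs spent on discoveries are no longer negligible, and we do not know how many MQs are needed with exactly the $K$ EQs used in [3] and [4]. Our lower bound is for deterministic learners, and randomization may change the constant in the exponent. Another question is whether a similar trade-off holds for the partially ordered alphabets considered in [3].

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "The query complexity of learning DFA," *New Generation Computing*, vol. 12, pp. 337–358, 1994.

[3] I.-E. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

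[4] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets," in *1st Workshop on Learning and Automata (LearnAut)*, 2017.

[5] G. Argyros and L. D'Antoni, "The learnability of symbolic automata," in *CAV*, 2018.

[6] S. Hagedorn, M. Muñoz, C. Riveros, and R. Toro Icarte, "Active learning of symbolic automata over rational numbers," arXiv:2511.12315, 2025.

[7] O. H. Ibarra and T. Jiang, "Learning regular languages from counterexamples," *Journal of Computer and System Sciences*, vol. 43, no. 2, pp. 299–316, 1991.

[8] A. Birkendorf, A. Böker, and H. U. Simon, "Learning deterministic finite automata from smallest counterexamples," *SIAM Journal on Discrete Mathematics*, vol. 13, no. 4, pp. 465–491, 2000.

[9] S. Porat and J. A. Feldman, "Learning automata from ordered examples," *Machine Learning*, vol. 7, pp. 109–138, 1991.

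[10] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] A. Sayedi, M. Zadimoghaddam, and A. Blum, "Trading off mistakes and don't-know predictions," in *NIPS*, 2010.

[12] M. J. Kearns and U. V. Vazirani, *An Introduction to Computational Learning Theory*. MIT Press, 1994.

[13] C. Câmpeanu, N. Sântean, and S. Yu, "Minimal cover-automata for finite languages," *Theoretical Computer Science*, vol. 267, pp. 3–16, 2001.

[14] Y. Ishigami and S. Tani, "VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states," *Discrete Applied Mathematics*, vol. 74, 1997.

[15] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.
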